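\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}

\title[LSD of Toeplitz and Hankel matrices: a short proof]{A short proof for the
limiting spectral distributions of Toeplitz and Hankel matrices with moving sum entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider $n\times n$ symmetric Toeplitz and Hankel matrices, scaled by $n^{-1/2}$, whose
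entries are moving sums of fixed length $2m+1$ of i.i.d.\ variables with mean zero and
variance one. We give a short proof of Maurya's theorems that their empirical spectral
distributions converge almost surely to symmetric laws with explicit moments and unbounded
support, and we correct a sign in the Hankel moment formula. The proof does not compute
expected moments. It splits the random trace into two parts. One converges by the strong law
of large numbers, and a single count shows that the other tends to zero. The same argument
covers both matrices and all $m\ge0$, including the i.i.d.\ case $m=0$.
\end{abstract}

\maketitle

\section{Introduction and main results}

For a real symmetric $n\times n$ matrix $A_n$, the \emph{empirical spectral distribution}
(ESD) $F_{A_n}$ gives mass $1/n$ to each eigenvalue, counted with multiplicity. Its $h$-th
moment is $n^{-1}\Tr A_n^h$. When the matrices are random and $F_{A_n}$ converges weakly
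almost surely, we call the limit their \emph{limiting spectral distribution} (LSD).

For i.i.d.\ entries, the Toeplitz and Hankel LSDs were obtained by Bryc, Dembo and Jiang
\cite{BDJ}, and the Toeplitz LSD independently by Hammond and Miller \cite{HM}. Other proofs
are due to Bose and Sen \cite{BS}, Liu and Wang \cite{LW} (for entries with moments of all
orders), and Bose and Vishwakarma \cite{BV}. For dependent entries, Bose and Sen \cite{BS}
treated Toeplitz matrices built from a linear process, under summability conditions on its
coefficients. Their moment formula, which is recalled in \cite[Remark 2.1(iv)]{BBS},
includes the one in Theorem \ref{thm:T} below. Maurya \cite{M} treated both matrices with
moving sum entries, starting from the trace formulas of \cite{LW}. The purpose of this
article is to give a simpler proof of the theorems of \cite{M}.

We use the matrices of \cite{M}. Fix an integer $m\ge0$ and write $[n]=\{1,\dots,n\}$. Given
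real random variables $\{X_a\}_{a\in\Z}$, put $Y_j=\sum_{r=-m}^m X_{j+r}$ for $j\in\Z$.

\vskip3pt
\noindent\textbf{Toeplitz matrix:}
$T_{n,m}=n^{-1/2}\big(Y_{|j-i|}\big)_{i,j\in[n]}$.

\vskip3pt
\noindent\textbf{Hankel matrix:}
$H_{n,m}=n^{-1/2}\big(Y_{n+1-i-j}\big)_{i,j\in[n]}$.
\vskip3pt

The limiting moments are sums over pair partitions. Let $\cP_2(2p)$ be the set of partitions
of $[2p]$ into pairs, and let $\cP_2^{oe}(2p)$ consist of those in which every pair has an
odd and an even member. List the pairs of $\pi\in\cP_2(2p)$ as $(r_t,s_t)$, with $r_t<s_t$
and $r_1<\dots<r_p$. For $z\in\R^p$, let $z^\pi\in\R^{2p}$ have $z_t$ in position $r_t$ and
$-z_t$ in position $s_t$. Writing $\chi$ for an indicator function, define
\begin{gather}
V(\pi)=\int_{[-1,1]^p}\int_0^1\prod_{s=1}^{2p}
\chi_{[0,1]}\big(z_0+z^\pi_1+\dots+z^\pi_s\big)\,dz_0\,dz,\label{eq:V}\\
\gamma_T(p)=\sum_{\pi\in\cP_2(2p)}V(\pi),\qquad
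\gamma_H(p)=\sum_{\pi\in\cP_2^{oe}(2p)}V(\pi),\label{eq:gamma}\\
G_{2p,m}=\big\{d\in\{-m,\dots,m\}^{2p}: d_1+\dots+d_{2p}=0\big\}.\notag
\end{gather}
A closed formula for $\#G_{2p,m}$ is given in \eqref{eq:card}. The next three statements are
Theorems 2, 3 and 4 of \cite{M}, with the correction described in Remark \ref{rem:conv}.

\begin{theorem}\label{thm:T}
Suppose $m\ge0$ is fixed and the $X_a$ are i.i.d.\ with $\E X_0=0$ and $\E X_0^2=1$. Almost
surely, $F_{T_{n,m}}$ converges weakly to a non-random symmetric distribution $\cL_{T,m}$.
It is the only distribution whose odd moments vanish and whose $2p$-th moment is
$\gamma_T(p)\cdot\#G_{2p,m}$ for every $p\ge1$.
\end{theorem}

\begin{theorem}\label{thm:H}
Under the same assumptions, almost surely $F_{H_{n,m}}$ converges weakly to a non-random
symmetric distribution $\cL_{H,m}$. It is the only distribution whose odd moments vanish and
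whose $2p$-th moment is $\gamma_H(p)\cdot\#G_{2p,m}$ for every $p\ge1$.
\end{theorem}

\begin{theorem}\label{thm:supp}
For every $m\ge0$, neither $\cL_{T,m}$ nor $\cL_{H,m}$ has bounded support.
\end{theorem}

\begin{remark}\label{rem:conv}
(i) In the Hankel integral \cite[(27)]{M}, the $\ell$-th increment carries an extra
alternating sign. Read literally, that formula gives $\gamma_H(1)=1/2$, whereas the second
moment of $\cL_{H,0}$ is $1$. Formula \eqref{eq:gamma} omits this sign, and agrees with
\cite[(2.2)]{LW} after changing the signs of some variables.

\noindent(ii) For the Hankel matrix, \cite{M} uses the condition $\sum_s(-1)^sd_s=0$ in place
of $\sum_sd_s=0$. The count is the same, because each $d_s$ has a symmetric range.
\end{remark}

The proofs in \cite{BDJ,BS,HM,LW,M} have two combinatorial stages. The first finds the limit
of $n^{-1}\E\Tr A_n^h$ by discarding several kinds of matchings in turn. The second bounds
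the fourth moment of $\Tr A_n^h-\E\Tr A_n^h$ by a further analysis of matchings among four
walks. In \cite{M} the first stage is done separately for the Toeplitz, even Hankel and odd
Hankel moments, and for the second the reader is referred to \cite{LW}.

We replace both stages by one count. From the trace we subtract its \emph{balanced} terms,
rather than its mean. These are the walks which use each variable equally often in the two
directions. They are products of squares, so the strong law of large numbers gives their
limit. For every remaining walk, the condition on its endpoint is a non-trivial linear
equation \emph{by definition}, and this makes the count in Lemma \ref{lem:key} a few lines
long.

The other ingredients come from earlier work. The truncation is that of
\cite[Proposition 4.1]{BDJ}. The expansion of the trace in increments follows
\cite[Lemmas 2.4, 2.5]{LW}, with the shifts $d$ of \cite{M}. The idea of gaining two degrees
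of freedom in a fourth moment is from \cite{BDJ,HM}, and the argument closest to Lemma
\ref{lem:key} is the proof of \cite[(2.6)]{LW}. We assume none of these results, nor the
case $m=0$.

Section \ref{sec:pre} recalls two general facts and reduces the problem to bounded variables.
Theorems \ref{thm:T} and \ref{thm:H} are proved together in Section \ref{sec:lsd}. Section
\ref{sec:prop} contains the formula for $\#G_{2p,m}$ and the proof of Theorem \ref{thm:supp}.

\section{Preliminaries}\label{sec:pre}

The first fact is the moment convergence theorem with Carleman's condition.

\begin{result}[Appendix B of \cite{BaiS}]\label{res:mom}
Suppose that, for each $h\ge1$, the $h$-th moments of distributions $F_n$ on $\R$ tend to a
finite limit $\beta_h$, and that $\sum_p\beta_{2p}^{-1/(2p)}=\infty$. Then exactly one
distribution has the moments $\beta_h$, and $F_n$ converges weakly to it.
\end{result}

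The second is a consequence of the Hoffman--Wielandt inequality. Here $\dBL$ is the bounded
Lipschitz metric, which metrizes weak convergence.

\begin{result}[(2.16) of \cite{BDJ}]\label{res:BL}
Any real symmetric $n\times n$ matrices $A$ and $B$ satisfy
$\dBL(F_A,F_B)^2\le n^{-1}\Tr(A-B)^2$.
\end{result}

From now on $A_n$ stands for either $T_{n,m}$ or $H_{n,m}$. The next lemma allows us to
assume that
\begin{equation}\label{eq:red}
\begin{gathered}
X_a=0\ \text{ for } |a|\le m,\quad\text{and the } X_a \text{ with } |a|>m \text{ are}\\
\text{i.i.d.\ and bounded, with mean zero and variance one.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $\cL$ be a fixed distribution. If $\cL$ is the LSD of $A_n$ for every input satisfying
\eqref{eq:red}, then it is also the LSD for every i.i.d.\ input with mean zero and variance
one.
\end{lemma}

\begin{proof}
Take such an i.i.d.\ input and let $\varepsilon>0$. Truncating at a high level, centering and
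rescaling, we obtain a bounded function $\phi$ with $\E\phi(X_0)=0$, $\E\phi(X_0)^2=1$ and
$\E(X_0-\phi(X_0))^2\le\varepsilon^2$. Put $X'_a=\phi(X_a)$ for $|a|>m$ and $X'_a=0$
otherwise, and form $Y'_j$ and $A'_n$ from this input. Each $Y_j$ fills at most $2n$ entries.
So Result \ref{res:BL} and the Cauchy--Schwarz inequality give
\[
\dBL(F_{A_n},F_{A'_n})^2\le\frac2n\sum_{|j|<n}(Y_j-Y'_j)^2
\le\frac{2(2m+1)^2}{n}\sum_{|a|<n+m}(X_a-X'_a)^2 .
\]
Since $\{X'_a\}$ satisfies \eqref{eq:red}, the hypothesis and the strong law yield
$\limsup_n\dBL(F_{A_n},\cL)\le2(2m+1)\varepsilon$ almost surely. Let $\varepsilon\to0$ along
a sequence.
\end{proof}

\section{LSD of \texorpdfstring{$T_{n,m}$ and $H_{n,m}$}{T(n,m) and H(n,m)}}\label{sec:lsd}

Throughout this section we assume \eqref{eq:red} and fix $h\ge1$. To treat the two matrices
together, for $s\in[h]$ and $j\in\Z$ put
\[
\ell_s(j)=\begin{cases}|j|&\text{if }A_n=T_{n,m},\\
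(-1)^{s-1}j&\text{if }A_n=H_{n,m},\end{cases}
\qquad\text{and}\qquad X(k)=\prod_{s=1}^hX_{\ell_s(k_s)}\quad(k\in\Z^h).
\]
As $X_0=0$, we only need vectors with coordinates in $\Z_*=\Z\setminus\{0\}$.

\begin{definition}
The $s$-th coordinate of $k\in\Z_*^h$ has \emph{label} $\ell_s(k_s)$ and \emph{direction}
$\sigma_s=k_s/\ell_s(k_s)\in\{1,-1\}$. The vector $k$ is \emph{balanced} if each label occurs
in it equally often with the two directions.
\end{definition}

Coordinates $r$ and $s$ have the same label and opposite directions exactly when $k_r=-k_s$
and, in the Hankel case, $r$ and $s$ have different parity. Hence
\begin{equation}\label{eq:bal}
k\text{ is balanced}\iff h=2p\text{ and }k=u^\pi\text{ for some }u\in\Z_*^p,\ \pi\in\cP,
\end{equation}
where $\cP=\cP_2(2p)$ for $T_{n,m}$ and $\cP=\cP_2^{oe}(2p)$ for $H_{n,m}$.

We first write the trace as a sum over walks. For $v\in[n]$ and $d\in D=\{-m,\dots,m\}^h$,
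let $K(v,d)$ be the set of $k\in\Z_*^h$ for which the walk
\[
v_0=v,\qquad v_s=v_{s-1}+k_s+d_s\quad(s\in[h])
\]
stays in $[n]$ and ends at $v_h=v$. In the Hankel case with $h$ odd, the required endpoint is
$v_h=n+1-v$ instead.

\begin{lemma}\label{lem:trace}
For both matrices,
\begin{equation}\label{eq:trace}
\frac1n\Tr A_n^h=n^{-1-h/2}\sum_{v\in[n]}\ \sum_{d\in D}\ \sum_{k\in K(v,d)}X(k).
\end{equation}
\end{lemma}

\begin{proof}
Expand the trace over $i_0,\dots,i_h\in[n]$ with $i_h=i_0$. Put $v_s=i_s$, except that
$v_s=n+1-i_s$ for odd $s$ in the Hankel case. The $(i_{s-1},i_s)$ entry of $A_n$ is then
$n^{-1/2}Y_{\ell_s(v_s-v_{s-1})}$, and $i_h=i_0$ becomes the stated condition on $v_h$. It
remains to substitute, in each factor,
\[
Y_{\ell_s(j)}=\sum_{d_s=-m}^mX_{\ell_s(j-d_s)} .
\]
In the Hankel case this is the definition of $Y$. In the Toeplitz case both sides are even in
$j$. For $j\ge0$ we have $j-d_s\ge-m$, and so $X_{|j-d_s|}=X_{j-d_s}$ by \eqref{eq:red}.
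\end{proof}

The next lemma disposes of all unbalanced terms at once.

\begin{lemma}\label{lem:key}
Let $N\ge1$, and let $K\subset\Z_*^h\cap[-N,N]^h$ be a non-random set of unbalanced vectors,
all with the same coordinate sum $c$. Then
\[
\E\Big(\sum_{k\in K}X(k)\Big)^4\le C N^{2h-2},
\]
where $C$ depends only on $h$ and on the bound for $|X_a|$.
\end{lemma}

\begin{proof}
Expand the left side as a sum of bounded terms indexed by $K^4$. The \emph{type} of a
quadruple consists of its $4h$ directions and the partition of its $4h$ positions into blocks
of equal labels. The number of types is bounded in terms of $h$. If some block is a singleton,
the expectation is zero. So it suffices to fix an occurring type with $q$ blocks, each of size
at least two, and to show that at most $(2N+1)^{2h-2}$ quadruples have this type.

Here $q\le2h$, and the quadruple is determined by the labels $b\in\Z^q\cap[-N,N]^q$ of the
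blocks. Its four coordinate sums give equations $L_1(b)=\dots=L_4(b)=c$. The coefficient of
$b_j$ in the linear form $L_i$ is the sum of the directions with which the $j$-th label occurs
in the $i$-th vector. Thus $L_i$ depends only on the type, and $L_i\ne0$ because the $i$-th
vector is unbalanced.

If two of the forms are linearly independent, there are at most $(2N+1)^{q-2}$ solutions.
Otherwise the four non-zero forms are proportional, so some label occurs in all four vectors.
Then $q\le2h-1$, and $L_1(b)=c$ has at most $(2N+1)^{q-1}$ solutions.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:T} and \ref{thm:H}]
By Lemma \ref{lem:trunc} we may assume \eqref{eq:red}. Write \eqref{eq:trace} as $B_n+U_n$,
where $B_n$ collects the balanced vectors and $U_n$ the others.

\vskip3pt
\noindent\textbf{The unbalanced part.}
The vectors in $K(v,d)$ have a common coordinate sum and satisfy $|k_s|\le n+m$. By
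Minkowski's inequality and Lemma \ref{lem:key},
\[
(\E U_n^4)^{1/4}\le n^{-1-h/2}\cdot n(2m+1)^h\cdot C^{1/4}(n+m)^{(h-1)/2}=O(n^{-1/2}).
\]
Therefore $\E\sum_nU_n^4<\infty$, and $U_n\to0$ almost surely.

\vskip3pt
\noindent\textbf{The balanced part.}
For odd $h$ we have $B_n=0$, so let $h=2p$. For $x\in\R^{2p}$, let $\rho(x)$ be the diameter
of the set $\{0,\ x_1,\ x_1+x_2,\ \dots,\ x_1+\dots+x_{2p}\}$, and put
$w(x)=\max\{1-\rho(x),0\}$. This function is Lipschitz and vanishes outside $[-1,1]^{2p}$.
Integrating over $z_0$ in \eqref{eq:V} gives
\begin{equation}\label{eq:Vw}
V(\pi)=\int_{\R^p}w(z^\pi)\,dz .
\end{equation}

A balanced $k$ has coordinate sum zero, so its walk returns to $v$ if and only if
$d\in G_{2p,m}$. The walk stays in $[n]$ for exactly
$\max\{n-\rho(k+d),0\}=n\,w((k+d)/n)$ starting points $v$. Hence, by \eqref{eq:bal},
\begin{align}
B_n&=\sum_{d\in G_{2p,m}}\frac1{n^p}\sum_{k\text{ balanced}}X(k)\,
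w\Big(\frac{k+d}n\Big)\notag\\
&=\#G_{2p,m}\sum_{\pi\in\cP}\frac1{n^p}\sum_{u\in\Z^p}X(u^\pi)\,
w\Big(\frac{u^\pi}n\Big)+O\Big(\frac1n\Big).\label{eq:B}
\end{align}
Indeed, only the $O(n^p)$ vectors $u\in[-n-m,n+m]^p$ contribute to either line, and deleting
$d$ changes each summand by $O(1/n)$. Moreover, the representation $k=u^\pi$ is unique unless
two of the $|u_t|$ coincide, which happens for $O(n^{p-1})$ of these vectors.

Now $X(u^\pi)=\prod_{t=1}^pX^2_{\ell_{r_t}(u_t)}$. By the strong law, almost surely both
$n^{-1}\sum_{a=1}^nX_a^2$ and $n^{-1}\sum_{a=1}^nX_{-a}^2$ tend to $1$. On this event
$n^{-1}\sum_{j:\,j/n\in I}X^2_{\ell_s(j)}$ tends to the length of $I$, for every $s$ and every
bounded interval $I$. Multiplying $p$ such limits, we get
\[
\frac1{n^p}\sum_{u\in\Z^p}X(u^\pi)f(u/n)\longrightarrow\int_{\R^p}f(z)\,dz
\]
whenever $f$ is the indicator of a bounded box. By uniform approximation with step functions
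on $[-1,1]^p$, the same holds for $f(z)=w(z^\pi)$. So \eqref{eq:Vw} and \eqref{eq:B} show that
almost surely
\[
B_n\longrightarrow\beta_{2p}:=\#G_{2p,m}\sum_{\pi\in\cP}V(\pi).
\]

\vskip3pt
\noindent\textbf{Conclusion.}
Almost surely, all moments of $F_{A_n}$ converge to the values in the theorems. The bounds
$V(\pi)\le2^p$, $\#\cP\le(2p)^p$ and $\#G_{2p,m}\le(2m+1)^{2p}$ give
$\beta_{2p}^{1/(2p)}\le2(2m+1)\sqrt p$, so Result \ref{res:mom} applies. The limit is
symmetric because its reflection has the same moments.
\end{proof}

\section{Properties of the LSDs and cardinality of
\texorpdfstring{$G_{2p,m}$}{G(2p,m)}}\label{sec:prop}

\noindent\textbf{Cardinality of $G_{2p,m}$:}
Adding $m$ to each coordinate turns $G_{2p,m}$ into the set of integer solutions of
$e_1+\dots+e_{2p}=2pm$ with $0\le e_s\le2m$. Inclusion--exclusion over the conditions
$e_s\ge2m+1$ gives the formula of \cite{M},
\begin{equation}\label{eq:card}
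\#G_{2p,m}=\sum_{i=0}^{\lfloor 2pm/(2m+1)\rfloor}(-1)^i\binom{2p}{i}
\binom{2p+2pm-(2m+1)i-1}{2p-1}.
\end{equation}

In \cite{M}, Theorem \ref{thm:supp} is deduced from Propositions A.1 and A.2 of \cite{BDJ}. We
give a direct proof. As in \cite{BDJ}, we keep only the walks that stay near their starting
point.

\begin{proof}[Proof of Theorem \ref{thm:supp}]
We show that $\gamma_H(p)\ge p!/(2\cdot8^p)$. Since $\gamma_T(p)\ge\gamma_H(p)$ and
$\#G_{2p,m}\ge1$, the even moments of both laws then grow faster than any exponential in $p$,
which excludes bounded support.

The elements of $\cP_2^{oe}(2p)$ are the partitions
$\pi_\tau=\{\{2\tau(t)-1,2t\}:t\in[p]\}$, where $\tau$ is a permutation of $[p]$. Taking the
odd coordinates of $z^{\pi_\tau}$ as variables in \eqref{eq:Vw}, we have
\[
V(\pi_\tau)=\int_{\R^p}w\big(y_1,-y_{\tau(1)},\dots,y_p,-y_{\tau(p)}\big)\,dy .
\]
Let $Q_\tau$ be the set of $y$ with $y_{\tau(1)}+\dots+y_{\tau(t)}\in[0,\frac14]$ for all
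$t\in[p]$. It has volume $4^{-p}$ and lies in the cube $[-\frac14,\frac14]^p$, whose volume is
$2^{-p}$. On $Q_{\mathrm{id}}\cap Q_\tau$, all partial sums of the argument of $w$ lie in
$[-\frac14,\frac14]$, so $w\ge\frac12$. Symmetry in the coordinates and the Cauchy--Schwarz
inequality on the cube now give
\[
\gamma_H(p)\ge\frac12\sum_\tau\operatorname{vol}(Q_{\mathrm{id}}\cap Q_\tau)
=\frac1{2\cdot p!}\int\Big(\sum_\tau\chi_{Q_\tau}\Big)^2
\ge\frac{2^p\,(p!\,4^{-p})^2}{2\cdot p!}=\frac{p!}{2\cdot8^p}.\qedhere
\]
\end{proof}

\begin{remark}
The proof of Theorems \ref{thm:T} and \ref{thm:H} also applies to
$Y_j=\sum_{r=-m}^mc_rX_{j+r}$ with fixed real weights, an extension mentioned for positive
weights in \cite[Remark 18]{M}. In the proof of Lemma \ref{lem:trunc} only the constant
changes. Each term of \eqref{eq:trace} acquires the bounded non-random factor
$\prod_sc_{-\sigma_sd_s}$, which does not affect the count in Lemma \ref{lem:key}. A balanced
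vector has $p$ coordinates of each direction, so in \eqref{eq:B} the number $\#G_{2p,m}$ is
replaced by
\[
\sum_{d\in G_{2p,m}}\prod_{s=1}^{2p}c_{-\sigma_sd_s}
=\int_0^1\Big|\sum_{r=-m}^mc_re^{2\pi\mathrm{i}r\theta}\Big|^{2p}d\theta .
\]
For the Toeplitz matrix this is the factor found by Bose and Sen \cite{BS}.
\end{remark}

\end{document}
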